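# On the Learning Curves of Graph Reconstruction: Universal Rates and Scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa et al. (2016) showed that graph reconstruction over a VC class enjoys the rate $\log n/n$ without any noise condition, at the price of a factor 2 in front of the approximation error. We determine for which classes fast rates exist, and how fast they are, when the data distribution is fixed and the number of nodes grows. We assume no complexity bound and no noise condition, and we compare with the best risk in the class with constant 1. Every class falls into one of five combinatorial cases, with optimal rates $e^{-n}$, $o(1/n)$, $1/n$, $1/n$ up to a logarithm, and arbitrarily slow. In particular, a class that has any rate on noise-free graphs has the rate $\log n/n$ under arbitrary edge noise. The fourth case contains a continuum of optimal rates. For infinite classes in the first case, the exponential rate survives edge sampling exactly when the number of sampled pairs is superlinear.

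Section 1 states the classification and compares it with earlier work. Section 2 proves it. Section 3 treats learners that read only part of the training graph.

## 1 Main Results and Remarks

### 1.1 Setting

Let $\mathcal X$ be a Polish space with at least two points. A *model* $P=(\mu,\eta)$ consists of a probability measure $\mu$ on $\mathcal X$ and a symmetric measurable map $\eta:\mathcal X^2\to[0,1]$. The training graph has i.i.d. features $X_1,\dots,X_n\sim\mu$. Given the features, the labels $e_{ij}$, $i<j$, are independent Bernoulli variables with means $\eta(X_i,X_j)$.

A *rule* is a symmetric measurable map $g:\mathcal X^2\to\{0,1\}$, and its risk is $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{12}\}$. With $g^*=\mathbb I\{\eta>1/2\}$ and $w=|2\eta-1|$, the excess risk is

$$\Lambda(g)=\mathcal R(g)-\mathcal R(g^*)=\int w\,\mathbb I\{g\neq g^*\}\,d\mu^{\otimes 2}.$$

We fix a class $\mathcal G=\{g_\theta:\theta\in\Theta\}$ containing at least two rules. As usual, $\Theta$ is Polish and $(\theta,x,x')\mapsto g_\theta(x,x')$ is Borel. A model is *well specified* if $\inf_{\mathcal G}\Lambda=0$. It is *noise-free* if $\eta\in\{0,1\}$ almost everywhere.

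A *learner* computes a rule $\widehat g_n$ from the training graph. It is universally measurable, may be randomized, and need not take values in $\mathcal G$. Its learning curve is

$$\mathcal E_n(P)=\mathbb E\Big[\big(\mathcal R(\widehat g_n)-\inf_{g\in\mathcal G}\mathcal R(g)\big)_+\Big].$$

For a positive sequence $r(n)\to0$, we say that $\mathcal G$ *admits the rate* $r$ if a single learner satisfies $\mathcal E_n(P)=O(r(n))$ for every model $P$. The implied constant may depend on $P$.

### 1.2 The Five Cases

Consider an infinite rooted tree in which each vertex carries a finite list of pairs of features and has one child for each labelling of that list. We say that $\mathcal G$ *has* this tree if the labels along every finite path from the root are realized by some rule of $\mathcal G$. Four types of trees matter.

- In a *Littlestone tree*, every list is a single pair.
- An *anchored tree* is a Littlestone tree whose pairs all have the same first endpoint $x_0$.
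- In a *VCL tree*, the lists at level $k=1,2,\dots$ contain $k$ pairs.
- A *hub tree* is a VCL tree whose lists have the form $(x,y_1),\dots,(x,y_k)$. The hub $x$ may depend on the vertex.

The first and third notions are those of Bousquet et al. (2021), applied on $\mathcal X^2$. A class with a VCL tree has a Littlestone tree, so exactly one of the following cases applies.

**Theorem 1.**

*(a) If $\mathcal G$ has no Littlestone tree, some learner satisfies $\mathcal E_n(P)\le C_Pe^{-c_Pn}$ for every $P$, with $c_P>0$. For every learner, some model has $\mathcal E_n(P)\ge 2^{-n}/8$ infinitely often.*

*(b) If $\mathcal G$ has a Littlestone tree, but no anchored tree and no VCL tree, some learner satisfies $n\,\mathcal E_n(P)\to0$ for every $P$.*

*(c) If $\mathcal G$ has an anchored tree but no VCL tree, it admits the rate $1/n$. For every learner, some noise-free model has $\mathcal E_n(P)\ge 1/(32n)$ infinitely often.*

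*(d) If $\mathcal G$ has a VCL tree but no hub tree, it admits the rate $\log n/n$.*

*(e) If $\mathcal G$ has a hub tree, it admits no rate, even over noise-free models.*

*In cases (b), (c) and (d), $\mathcal G$ admits no rate with $\liminf_n n\,r(n)=0$. All the lower bounds are attained by well-specified models.*

Thus a class that admits some rate, however slow, over noise-free well-specified models admits the rate $\log n/n$ over all models. The next result shows that case (d) cannot be reduced to a finite list of rates.

**Theorem 2.** *For every $\alpha\in(0,1/2]$, some class in case (d) admits the rate $(\log n)^\alpha/n$ and admits no rate with $\liminf_n n\,r(n)/(\log n)^\alpha=0$.*

All five cases occur for simple rules.

- The rules $\mathbb I\{|x-x'|\le\theta\}$ are in case (a) on $\mathbb N$ and in case (c) on $\mathbb R$.
- The rules $\mathbb I\{\max(x,x')\le\theta\min(x,x')\}$ on the positive integers are in case (b). The ratios $\max/\min$ are dense in $[1,\infty)$, but for fixed $x$ only finitely many lie below any bound.
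- Indicators of symmetric closed increasing sets are in case (d) for $\mathcal X=[0,1]$. They shatter every finite set of pairs $(x,1-x)$ with $x<1/2$, but no two pairs with a common endpoint. For $\mathcal X=[0,1]^2$ they are in case (e).

### 1.3 On Fast Rates and Earlier Work

Biau and Bleakley (2006) introduced the problem and obtained rates of order $n^{-1/2}$ up to a logarithm. Building on Clémençon et al. (2008), Papa et al. (2016) proved that empirical risk minimization over a class of VC dimension $V$ satisfies

$$\Lambda(\widehat g_n)\le2\inf_{\mathcal G}\Lambda+CV\log(n/\delta)/n$$

with probability $1-\delta$. Their bound is uniform in $P$ and ours are not. In exchange, Theorem 1 has leading constant 1, removes the logarithm for every VC class, and replaces the VC assumption by a necessary and sufficient condition.

Uniform estimation and learnability over pairs are characterized by the VC dimension along pairs with a common endpoint (Livni and Mansour, 2019; Coregliano and Malliaris, 2024, 2025; Holzman et al., 2026). Hub trees play the corresponding role for learning curves.

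For ordinary classification, learning curves were classified by Bousquet et al. (2021) in the realizable case and by Hanneke and Moran (2026) under arbitrary noise. For an infinite class $\mathcal G$, their results for i.i.d. examples from an arbitrary law on labelled pairs compare with ours as follows.

| Case | I.i.d. examples, realizable | I.i.d. examples, arbitrary noise | Graph, arbitrary noise |
|---|---|---|---|
| (a) | $e^{-n}$ | $e^{-o(n)}$ | $e^{-n}$ |
| (b) | $1/n$ | $o(n^{-1/2})$ | $o(1/n)$ |
| (c) | $1/n$ | $o(n^{-1/2})$ | $1/n$ |
| (d) | no rate | no rate | $O(\log n/n)$ |
| (e) | no rate | no rate | no rate |

Our proofs borrow several tools.

- The games and their measurable strategies come from Bousquet et al. (2021).
- Generating candidates without trusting the labels follows Hopkins et al. (2022) and Hanneke and Moran (2026). The latter also make use of a Bayes-consistent learner, as we do in Lemma 6.
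- Lemma 7 adapts the majority-of-three argument of Aden-Ali et al. (2024) to induced subgraphs with unknown weights.
- Lemma 8 uses chaining with entropies, as in Asadi et al. (2018).
- The counting argument for case (e) is close to one of Coregliano and Malliaris (2025).

Within case (d), we do not identify the logarithmic factor of each class, and we do not decide whether Theorem 2 extends to $\alpha\in(1/2,1]$. We make no claim of computational efficiency.

## 2 Technical Proofs

A *graph* on $[N]$ is a symmetric array $f=(f_{ij})_{i\ne j}$ of bits. A class of graphs has *row dimension* at most $d$ if, for each $i$, its rows $(f_{ij})_{j\ne i}$ form a class of VC dimension at most $d$. By Sauer's lemma, each row then takes at most $N^d$ values. Given features, we write $w_{ij}=w(X_i,X_j)$, and similarly for rules. For $T\subset[N]$, set

$$L_T(f)=\sum_{i<j,\ i,j\in T}w_{ij}\,\mathbb I\{f_{ij}\ne g^*_{ij}\}.$$

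A predictor $h$ that is not symmetric is replaced by $h(x,x')h(x',x)$. This at most doubles its error, and we do it without further mention. Constants $C,c>0$ may change from line to line.

### 2.1 Proof of Theorem 1: Upper Bounds

**Games.** Each type of tree defines a game. In round $k$, an adversary proposes a list $z_k$ of the shape allowed at level $k$, and a player answers with a labelling of it. The player wins as soon as no rule of $\mathcal G$ agrees with all the answers. A winning strategy for the adversary is exactly a tree of that type.

We use Theorem B.1 of Bousquet et al. (2021). It concerns games in which the adversary moves in Polish spaces, the player moves in countable sets, every win of the player is decided in finite time, and the player's winning set is coanalytic. In such a game, either the adversary has a winning strategy or the player has a universally measurable one. Our assumption on $\mathcal G$ gives these conditions.

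We can therefore fix a winning strategy for the player in the Littlestone game in case (a), in the VCL game in cases (b) and (c), and in the hub game in case (d).

**Positions.** A *position of level* $k$ is a sequence $p=(z_1,\dots,z_{k-1})$ of adversary moves. Let $a_p(z)$ be the strategy's answer to the next move $z$. An *index list* $I$ is a list of ordered pairs $(i,j)$, $i\neq j$, of the shape allowed at level $k$. We write $x_I$ for the corresponding list of pairs of features.

Let $\mathcal F_p(x_1,\dots,x_N)$ be the class of graphs $f_{ij}=g(x_i,x_j)$, $g\in\mathcal G$, such that

$$f(I)\ne a_p(x_I)\quad\text{for every index list } I \text{ in } [N].$$

Membership is universally measurable in $(p,x)$, and it is preserved by restricting or relabelling the nodes. No index list is shattered. Hence the row dimension is at most $k$, and in the VCL game the VC dimension is also at most $k$. Define

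$$\gamma_N(p)=\mathbb E\min_{f\in\mathcal F_p(X_1,\dots,X_N)}\binom N2^{-1}L_{[N]}(f),\qquad \min\emptyset=1.$$

Averaging over restrictions shows that $\gamma_N(p)$ is nondecreasing in $N$. We call $p$ *good* if $\gamma_N(p)=0$ for all $N$.

Let $U_1,U_2,\dots$ be i.i.d. with law $\mu$. A finite sequence of index lists in $\mathbb N$, for successive levels, turns these points into a position. Enumerate all such sequences, with repetitions, so that the $t$-th has level at most $t$ and uses only indices at most $t$. Let $p(b,t)$ be the position obtained by applying the $t$-th sequence to $U_b,U_{b+1},\dots$

**Test sets.** A *test set* consists of $m$ fresh nodes, divided into $\lfloor m/D\rfloor$ groups of $D$ nodes, together with the labels inside each group. We only require $2\le D\le m$ and $D\to\infty$. For Theorem 1 one may take $D=m$.

The upper bounds rest on four lemmas, proved in Sections 2.2 to 2.5.

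**Lemma 3.** (GOOD POSITIONS) *If $P$ is well specified, then almost surely $p(1,t)$ is good for some $t$.*

**Lemma 4.** (SELECTION) *From $U_1,\dots,U_{2m}$ and a test set one can choose indices $t(1),\dots,t(m)\le m$ with the following property. For every well-specified $P$ there are $t_0,C,c$ such that, with probability at least $1-Ce^{-cm}$, at least $3m/4$ values of $b$ have $t(b)\le t_0$ and $p(b,t(b))$ good.*

**Lemma 5.** (LEARNING FROM A POSITION) *There are learners $\widehat h_p$ on $m\ge2$ nodes, jointly measurable in $p$, such that for every good position $p$ of level $k$,*

$$\mathbb E\Lambda(\widehat h_p)\le\begin{cases}0&\text{in case (a)},\\ Ck/m&\text{in cases (b) and (c)},\\ Ck\log m/m&\text{in case (d)},\end{cases}$$

*with $C$ absolute. In case (a), $\widehat h_p$ reads no label. In case (b), we also have $m\,\mathbb E\Lambda(\widehat h_p)\to0$ for each good $p$.*

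**Lemma 6.** (MISSPECIFICATION) *Let $\widehat h$ be a random rule with $\mathbb E\Lambda(\widehat h)=\delta$. From $\widehat h$ and an independent test set one can compute a rule $\widehat g$ such that*

$$\mathbb E\Lambda(\widehat g)\le\min\big\{2m^{1/4}\delta,\ 2\delta+2me^{-\sqrt m/4}\big\}+Ce^{-cm}.$$

*If $P$ is not well specified, then $\mathcal R(\widehat g)\le\inf_{\mathcal G}\mathcal R$ with probability at least $1-C_Pe^{-c_Pm}$.*

Take $m=\lfloor n/5\rfloor$. Use $2m$ nodes as the $U_i$'s, $m$ nodes for Lemma 4, and $m$ nodes to train all the $\widehat h_p$. Let $\widehat h$ be the majority vote of $\widehat h_{p(b,t(b))}$ over $b\le m$.

Suppose $P$ is well specified. On the event of Lemma 4, wherever $\widehat h\ne g^*$, at least $m/4$ voters with a good position and $t(b)\le t_0$ also differ from $g^*$. Therefore

$$\mathbb E\Lambda(\widehat h)\le Ce^{-cm}+4\sum_{t\le t_0}\mathbb E\Big[\mathbb I\{p(1,t)\text{ good}\}\,\Lambda(\widehat h_{p(1,t)})\Big].$$

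These positions have level at most $t_0$. Lemma 5 gives the announced rates, using dominated convergence in case (b). Lemma 6, applied with the last $m$ nodes, preserves these rates and extends them to all models. $\square$

### 2.2 Proof of Lemma 3

Choose $g_1,g_2,\dots\in\mathcal G$ with $\sum_s\Lambda(g_s)<\infty$. At almost every pair with $w>0$, we have $g_s=g^*$ for all large $s$.

We run a process with state $(p,M)$, starting from the empty position and $M=\mathbb N$. At level $k$, read the next $2k$ points $V=(V_1,\dots,V_{2k})$ of the sequence $(U_i)$. Look for the first index list $I$ in $[2k]$ such that

$$M'=\{s\in M: g_s(V_I)=a_p(V_I)\}$$

is infinite. If there is one, move to the state $((p,V_I),M')$. Otherwise keep the current state.

Every $g_s$ with $s\in M$ agrees with all the answers along $p$. Since the strategy wins, there are only finitely many moves. A state with a positive probability of moving is left almost surely. So the final state $(p,M)$ almost surely has probability zero of moving.

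Draw fresh features $X_1,\dots,X_N$. Almost surely, for all large $s\in M$, we have $g_s(X_I)\neq a_p(X_I)$ for every $I$, and also $L_{[N]}(g_s)=0$. Hence $p$ is good. $\square$

### 2.3 Proof of Lemma 4

Put $\tau=D^{-1/4}$. For a labelling $f$ of the pairs of the test set, let $\widehat{\mathcal R}(f)$ be the average of $\mathbb I\{f_{ij}\ne e_{ij}\}$ over those pairs. Let $\bar\Lambda(f)$ be the average of $w_{ij}\mathbb I\{f_{ij}\neq g^*_{ij}\}$.

There are at least $mD/8$ pairs. Conditionally on the features, Hoeffding's inequality gives, for any $M$ labellings chosen independently of the test labels,

$$\mathbb P\Big\{\max_f\big|\widehat{\mathcal R}(f)-\widehat{\mathcal R}(g^*)-\bar\Lambda(f)\big|>\tau\Big\}\le2Me^{-m\sqrt D/16}.\tag{1}$$

Next let $\psi:\mathcal X^\ell\to[0,1]$ with $\ell\le D$, and let $\bar\psi$ be its average over tuples of distinct nodes from a common group. By permuting the nodes within groups, $\bar\psi$ is an average of means of at least $m/(4\ell)$ i.i.d. terms. As in Hoeffding (1963, Section 5),

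$$\mathbb P\{|\bar\psi-\mathbb E\psi|>u\}\le2e^{-mu^2/(2\ell)}.\tag{2}$$

The *score* of a position $p$ is the minimum of $\widehat{\mathcal R}(f)$ over labellings that lie in $\mathcal F_p$ on every group. It is $+\infty$ if there is none. Among the $p(b,t)$ with $b\le m$ and $t\le D^{1/4}$, accept those whose score is at most the smallest score plus $2\tau$. Let $t(b)$ be the least accepted $t$, or 1 if none is accepted.

Call $b$ *regular* if one of $p(b,1),\dots,p(b,t_0)$ is good and all those that are not good have $\gamma_{N_0}\ge\varepsilon$. By Lemma 3, we can choose $t_0$, $N_0$ and $\varepsilon>0$ so that this has probability at least $0.9$. For large $m$, each of the following events fails with probability at most $Ce^{-cm}$.

- At least $3m/4$ indices are regular. This follows from the bounded differences inequality, since each $U_i$ affects at most $t_0$ indices.
- All labellings involved in the scores have deviation at most $\tau$ in (1). Indeed, Sauer's lemma gives $\log M\le CmD^{1/4}\log D=o(m\sqrt D)$.
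- If $b$ is regular, $t\le t_0$ and $p(b,t)$ is not good, then all its labellings have $\bar\Lambda\ge\varepsilon/2>4\tau$. This follows from (2), applied to the minimum that defines $\gamma_{N_0}$.

On these events, every score is at least $\widehat{\mathcal R}(g^*)-\tau$. Good positions have score at most $\widehat{\mathcal R}(g^*)+\tau$, so they are accepted. The positions in the third item have score above $\widehat{\mathcal R}(g^*)+3\tau$, so they are rejected. Every regular $b$ thus selects a good position with $t(b)\le t_0$. $\square$

### 2.4 Proof of Lemma 5

In case (a), take $\widehat h_p=1-a_p$. Then $\gamma_2(p)=0$ gives $\Lambda(\widehat h_p)=0$. For the other cases we need two results on finite classes of graphs, proved in Sections 2.6 and 2.7. A *$q$-sample* of a finite set keeps each element independently with probability $q$.

**Lemma 7.** (VOTING) *Fix symmetric weights $w_{ij}\in[0,1]$, a graph $g^*$ on $[N]$, and a class $\mathcal F$ of row dimension at most $d$, where $d\ge1$. Let $(S,\widehat f)$ be a random pair such that $S$ is a $q$-sample of $[N]$ and $\widehat f\in\mathcal F$. Let $A$ be the set of nodes incident to a pair with $w_{ij}>0$ and $\widehat f_{ij}\ne g^*_{ij}$. Then*

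$$\mathbb EL_{[N]}(\widehat f)\le Cq^{-2}\,\mathbb EL_S(\widehat f)+C(d/q)^{2/3}N^{4/3}.\tag{3}$$

*The majority vote $\widetilde f$ of three independent copies of $\widehat f$ satisfies*

$$\mathbb EL_{[N]}(\widetilde f)\le Cq^{-2}\,\mathbb EL_S(\widehat f)+C(d/q)\sqrt{N\,\mathbb E|A|}.\tag{4}$$

**Lemma 8.** (EDGE NOISE) *Let $\mathcal F$ be a nonempty class of graphs on $[N]$ of row dimension at most $d$, where $d\ge1$. If the $\xi_{ij}$, $i<j$, are independent, centered and bounded by 1 in absolute value, then*

$$\mathbb E\max_{f\in\mathcal F}\sum_{i<j}\xi_{ij}f_{ij}\le CdN\log N.$$

**The learner.** To predict at $(x,x')$, put $N=m+2$ and $\mathcal F=\mathcal F_p(X_1,\dots,X_m,x,x')$. Output 0 if $\mathcal F$ is empty. Otherwise draw a $1/2$-sample $S$ of $[m]$, and choose $\widehat f$ uniformly among the minimizers over $\mathcal F$ of

$$\sum_{i<j,\ i,j\in S}\mathbb I\{f_{ij}\ne e_{ij}\}+N\Phi(f).$$

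Do this three times independently and output the majority value at the pair $(N-1,N)$. In cases (c) and (d) we take $\Phi=0$. In case (b), $\Phi$ is a penalty with values in $[0,1]$, defined below, which is invariant under relabelling.

For the analysis, draw a full graph on $N$ nodes and let the three sets $S$ be $1/2$-samples of $[N]$. By exchangeability, every pair has the same expected loss. With probability $2^{-6}$, independently of the graph, none of the three sets contains $N-1$ or $N$. Conditionally on this event we recover the learner. Losses are nonnegative, so

$$\mathbb E\Lambda(\widehat h_p)\le CN^{-2}\,\mathbb EL_{[N]}(\widetilde f).\tag{5}$$

Let $\xi_{ij}=e_{ij}-\eta(X_i,X_j)$ and $Z(f)=2\sum_{i<j,\ i,j\in S}\xi_{ij}f_{ij}$. Since $p$ is good, $\mathcal F$ almost surely contains a graph $f^\circ$ with $L_{[N]}(f^\circ)=0$. For any such graph, the identity $\mathbb I\{f\ne e\}=e+f(1-2e)$ and the definition of $\widehat f$ give

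$$L_S(\widehat f)+N\big(\Phi(\widehat f)-\Phi(f^\circ)\big)\le Z(\widehat f)-Z(f^\circ).\tag{6}$$

In case (d), choose $f^\circ$ from the features alone. Lemma 8 then yields $\mathbb EL_S(\widehat f)\le CkN\log N$.

In cases (b) and (c), $\mathcal F$ has VC dimension at most $k$. Let $d_N$ be the proportion of pairs on which two graphs differ. Haussler's covering bound and Dudley's inequality (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6) give

$$\Big\|\max_{f,f'\in\mathcal F:\ d_N(f,f')\le\rho}|Z(f)-Z(f')|\Big\|_2\le CN\sqrt{k\rho\log(e/\rho)},\qquad 0<\rho\le1.\tag{7}$$

In particular $\mathbb EL_S(\widehat f)\le CkN$.

Apply (4) conditionally on the features and labels, with $|A|\le N$, and then apply (5). This proves the displayed bounds of Lemma 5.

**The penalty in case (b).** It remains to show that

$$\mathbb EL_S(\widehat f)=o(N)\qquad\text{and}\qquad\mathbb E|A|=o(N).\tag{8}$$

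Indeed, (4), (5) and Jensen's inequality then give $\mathbb E\Lambda(\widehat h_p)=o(1/m)$.

Since there is no anchored tree, the player has a universally measurable winning strategy in the game where the adversary fixes $x$ and then proposes pairs $(x,y)$. This yields an online predictor for each $x$. It predicts the opposite of the strategy's answer, and appends $(x,y)$ to its position only after a mistake. It makes finitely many mistakes on any labelled sequence whose finite prefixes are realized by maps $g(x,\cdot)$ with $g\in\mathcal G$.

Let $i$ be a node and $J$ an ordered tuple of $\ell$ distinct other nodes. Feed the examples $(X_j,f_{ij})_{j\in J}$ to the predictor attached to $X_i$. We say that $(i,J)$ *explains* $f$ if the resulting predictor gives the value $f_{ij}$ at $X_j$ for every $j\notin J\cup\{i\}$. Let $\Phi_\ell(f)$ be the proportion of couples $(i,J)$ that do not explain $f$, and set

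$$\Phi=\sum_{1\le\ell<N}2^{-\ell}\Phi_\ell.$$

Let $\mathcal C$ be the set of rules $f$ such that $\Lambda(f)=0$ and, for every $N$, the graph of $f$ on $X_1,\dots,X_N$ lies in $\mathcal F_p$ almost surely. We view $\mathcal C$ as a subset of the separable space $L^1(\mu^{\otimes2})$. The next lemma is proved in Section 2.8.

**Lemma 9.** (LIMITS) *Let $\widehat f_N\in\mathcal F_p(X_1,\dots,X_N)$ be random graphs, exchangeable jointly with the features, such that $\mathbb EL_{[N]}(\widehat f_N)=o(N^2)$. Every subsequence has a further subsequence for which there is a random element $f_\infty$ of $\mathcal C$ with the following property. For any fixed rules $f_1,\dots,f_l$, the vector $(d_N(\widehat f_N,f_t))_{t\le l}$ converges in law to $(\|f_\infty-f_t\|_1)_{t\le l}$.*

By (3), the lemma applies to our $\widehat f$. Summing (7) over dyadic values of $\rho$ also shows that

$$\Gamma=\max_{f\ne f'\in\mathcal F}\frac{|Z(f)-Z(f')|}{N\,d_N(f,f')^{1/4}}$$

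is bounded in $L^2$ uniformly in $N$. We set $\Gamma=0$ when $|\mathcal F|=1$.

**Behaviour near one limit.** Fix $\delta\in(0,1)$ and $f\in\mathcal C$. Let $\varepsilon_\ell$ be the $\mu$-probability that the predictor attached to $X_i$, after $\ell$ examples labelled by $f$, differs from $f(X_i,\cdot)$.

This predictor changes only after mistakes and almost surely makes finitely many. A predictor with positive error almost surely makes another mistake. Hence $\mathbb P\{\varepsilon_\ell>0\}\to0$. Choose $\ell_0$ with $\mathbb P\{\varepsilon_{\ell_0}>0\}<\delta$, and put $\beta=\delta2^{-\ell_0-1}$. A couple with $\varepsilon_\ell=0$ almost surely explains $f$. So $\Phi_{\ell_0}(f)\le\delta$ with probability tending to one.

Let $f'$ be a graph with $d_N(f',f)\le\rho$. Let $u_\ell$ be the proportion of couples that explain $f'$ but not $f$, and $v_\ell$ the proportion that explain $f$ but not $f'$. A couple counted in $u_\ell$ is of one of three kinds.

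- The graphs $f$ and $f'$ differ at some $(i,j)$ with $j\in J$. These couples have proportion at most $\ell\rho$.
- Their $i$-th rows differ in more than $\sqrt\rho N$ places. These couples have proportion at most $\sqrt\rho$.
- We have $\varepsilon_\ell>0$, yet the predictor errs on at most $\sqrt\rho N$ entries of the $i$-th row of $f$ outside $J$. This proportion does not depend on $f'$. By the law of large numbers it is at most $\mathbb P\{0<\varepsilon_\ell\le2\sqrt\rho\}+o_{\mathbb P}(1)$.

We can therefore choose $0<\rho(f)\le\min\{\delta/\ell_0,(\beta\delta)^4\}$ such that, with probability tending to one, $\sum_\ell2^{-\ell}u_\ell\le\beta$ for all $f'$ within $\rho(f)$ of $f$.

Suppose that, in addition to these two events, $\Gamma\le1/\delta$ and $d_N(\widehat f,f)<\rho(f)$. Then (6), with $f^\circ=f$ and $f'=\widehat f$, gives

$$L_S(\widehat f)/N+2^{-\ell_0}v_{\ell_0}\le\beta+\Gamma\rho(f)^{1/4}\le\delta2^{-\ell_0}.$$

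Thus $L_S(\widehat f)\le\delta N$ and $v_{\ell_0}\le\delta$. A proportion at least $1-3\delta$ of the couples of length $\ell_0$ then explain both graphs and carry the same labels in both. For such a couple, the $i$-th rows of $\widehat f$ and $f$ coincide. Since $L_{[N]}(f)=0$, we get $|A|\le3\delta N$.

**Conclusion.** Work along a subsequence given by Lemma 9. By separability, countably many of the open balls with center $f\in\mathcal C$ and radius $\rho(f)$ cover $\mathcal C$. Some finite union of them contains $f_\infty$ with probability at least $1-\delta$. By the portmanteau theorem, $d_N(\widehat f,f)<\rho(f)$ for one of these finitely many centers with probability at least $1-\delta-o(1)$.

Markov's inequality gives $\mathbb P\{\Gamma>1/\delta\}\le C\delta$. So $L_S(\widehat f)\le\delta N$ and $|A|\le3\delta N$ with probability at least $1-C\delta-o(1)$. Since $\delta$ and the initial subsequence are arbitrary, $L_S(\widehat f)/N$ and $|A|/N$ tend to zero in probability. They are bounded by $\Gamma+1$ and $1$ respectively, so they are uniformly integrable. This proves (8). $\square$

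### 2.5 Proof of Lemma 6

Fix a countable algebra generating the Borel sets of $\mathcal X$. Let $\varphi_1,\varphi_2,\dots$ be the indicators of symmetric finite unions of rectangles with sides in this algebra. Then $\inf_t\Lambda(\varphi_t)=0$ under every model.

Let $\widehat\varphi$ minimize $\widehat{\mathcal R}$ among $\varphi_1,\dots,\varphi_m$. Output $\widehat\varphi$ if $\widehat{\mathcal R}(\widehat\varphi)<\widehat{\mathcal R}(\widehat h)-3\tau$, and output $\widehat h$ otherwise. Outside an event of probability $Ce^{-cm}$, these $m+1$ rules have deviation at most $\tau$ in (1). We work outside that event.

A switch to $\widehat\varphi$ implies $\bar\Lambda(\widehat\varphi)\le\bar\Lambda(\widehat h)-\tau$. It thus has probability at most $\delta/\tau\le m^{1/4}\delta$, which gives the first bound. By (2), outside an event of probability $2me^{-\sqrt m/4}$, a switch also implies

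$$\Lambda(\widehat\varphi)\le\bar\Lambda(\widehat\varphi)+\tau\le\bar\Lambda(\widehat h).$$

This gives the second bound.

Finally, suppose $\Delta=\inf_{\mathcal G}\Lambda>0$, and fix $t$ with $\Lambda(\varphi_t)\le\Delta/2$. For $m\geq t$ we have $\bar\Lambda(\widehat g)\le\bar\Lambda(\varphi_t)+5\tau$. By (2) with $u=\Delta/8$, outside an exponentially small event, $\Lambda(\widehat g)\le3\Delta/4+5\tau$. This is at most $\Delta$ for large $m$. $\square$

### 2.6 Proof of Lemma 7

We first treat a single row. Let $\mathcal H$ be a class of bit vectors of VC dimension at most $d$, and let $u_j\in[0,1]$ have sum $W$. We claim that

$$\mathbb E\max_{h\in\mathcal H}\Big[q\sum_ju_jh_j-3\sum_{j\in S}u_jh_j\Big]\le8d^{2/3}(qW)^{1/3}.\tag{9}$$

Let $\zeta_j$ be $\mathbb I\{j\in S\}$ times an independent Bernoulli variable with mean $u_j$, and let $\zeta'$ be an independent copy of $\zeta$. By Jensen's inequality, the left side of (9) is at most $\mathbb E\max_h\sum_j(\zeta'_j-3\zeta_j)h_j$.

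Condition on $K=\{j:\zeta_j\ne\zeta_j'\}$. The terms outside $K$ are nonpositive. On $K$, the coefficients are independent and uniform on $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, the conditional expectation of the maximum is at most twice the logarithm of the number of restrictions of $\mathcal H$ to $K$. By Sauer's lemma, this logarithm is at most $3d^{2/3}|K|^{1/3}$. As $\mathbb E|K|\le2qW$, claim (9) follows.

Now take symmetric weights $0\le u_{ij}\le w_{ij}$ with row sums $W_i$. Let $Y_i$ be the maximum in (9) for the $i$-th row of $u$ and the error vectors $(\mathbb I\{f_{ij}\ne g^*_{ij}\})_{j\ne i}$, $f\in\mathcal F$. It is independent of $\mathbb I\{i\in S\}$. Write $h_{ij}=\mathbb I\{\widehat f_{ij}\neq g^*_{ij}\}$. Using the definition of the $Y_i$ once for each endpoint,

$$q^2\sum_{i\ne j}u_{ij}h_{ij}\le q\sum_iY_i+3q\sum_{j\in S}\sum_{i\ne j}u_{ij}h_{ij}\le q\sum_iY_i+3\sum_{j\in S}Y_j+18L_S(\widehat f).$$

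Taking expectations,

$$\mathbb E\sum_{i\ne j}u_{ij}h_{ij}\le18q^{-2}\,\mathbb EL_S(\widehat f)+32(d/q)^{2/3}\sum_iW_i^{1/3}.\tag{10}$$

The choice $u=w$ proves (3).

For (4), put $\pi_{ij}=\mathbb Eh_{ij}$ and $\pi_i=\mathbb P\{i\in A\}$. For $s\in(0,1)$, take $u_{ij}=w_{ij}\mathbb I\{\pi_{ij}>s\}$ and let $W(s)=\sum_iW_i$. Only the $N_s$ nodes with $\pi_i>s$ can have $W_i>0$. By (10) and Hölder's inequality,

$$sW(s)\le18q^{-2}\,\mathbb EL_S(\widehat f)+32(dN_s/q)^{2/3}W(s)^{1/3}.$$

Solving this inequality gives

$$sW(s)\le36q^{-2}\,\mathbb EL_S(\widehat f)+512(d/q)N_s\,s^{-1/2}.$$

The vote errs at $(i,j)$ with probability at most $3\pi_{ij}^2$, so $\mathbb EL_{[N]}(\widetilde f)\le3\int_0^1sW(s)\,ds$. To finish, note that

$$\int_0^1N_s\,s^{-1/2}ds=2\sum_i\sqrt{\pi_i}\le2\sqrt{N\,\mathbb E|A|}.\qquad\square$$

### 2.7 Proof of Lemma 8

Let $f$ be a maximizer, viewed as a random vector indexed by the pairs $i<j$. Let $\sigma$ be an independent uniform ordering of the nodes, and let $f^{(s)}$ be the restriction of $f$ to the first $s$ of them. With $H$ denoting Shannon entropy, put

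$$v_s=\mathbb E[f\mid\sigma,f^{(s)}],\qquad H_s=H(f^{(s)}\mid\sigma).$$

**Prediction error.** Condition on $f$ and apply (4) with $w\equiv1$, $g^*=f$ and $q=s/(6N)$. Take for $\widehat f$ the first member of $\mathcal F$ that agrees with $f$ inside $S$. This gives $\mathbb E\|f-\widetilde f\|^2\le CdN^2/s$.

With probability at least $1/2$, the union of the three samples has at most $s$ nodes. Condition on this event and order the nodes at random, with that union first. The resulting ordering is uniform. The ordering and the samples are jointly independent of $f$, and together with $f^{(s)}$ they determine $\widetilde f$. Since conditional expectation minimizes the squared error,

$$\mathbb E\|f-v_s\|^2\le CdN^2/s.\tag{11}$$

**Entropy.** For $1\le t<N$, let

$$\kappa_t=H\big(f_{\sigma_1\sigma_{t+1}}\mid\sigma,f_{\sigma_1\sigma_2},\dots,f_{\sigma_1\sigma_t}\big).$$

By the chain rule and Sauer's lemma, $\sum_t\kappa_t\le d\log N$. Node $\sigma_{t+1}$ brings $t$ new entries. Given $\sigma$ and the earlier entries of row $\sigma_i$, the entry $f_{\sigma_i\sigma_{t+1}}$ has entropy $\kappa_t$, by symmetry. Hence $H_{t+1}-H_t\le t\kappa_t$. With $s_j=\min(2^j,N)$ and $J=\lceil\log_2N\rceil$, we obtain

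$$\sum_{j=1}^J2^{-j}H_{s_j}\le\sum_tt\kappa_t\sum_{j:\,2^j>t}2^{-j}\le2d\log N.\tag{12}$$

**Chaining.** Let $T$ be a finitely valued random variable with law $Q$, possibly dependent on $\xi$, and let $(u_t)$ be fixed vectors. For $\lambda>0$, Hoeffding's lemma gives

$$\mathbb E\Big[Q(T)e^{\lambda\langle\xi,u_T\rangle-\lambda^2\|u_T\|^2/2}\Big]\le\sum_tQ(t)\,\mathbb Ee^{\lambda\langle\xi,u_t\rangle-\lambda^2\|u_t\|^2/2}\le1.$$

By Jensen's inequality and optimization in $\lambda$, we get $\mathbb E\langle\xi,u_T\rangle\le(2H(T)\,\mathbb E\|u_T\|^2)^{1/2}$.

Apply this, given $\sigma$, to the martingale increment $v_{s_j}-v_{s_{j-1}}$, which is a function of $f^{(s_j)}$. Its second moment is at most $CdN^22^{-j}$ by (11). Since $v_1$ is deterministic and $v_N=f$,

$$\mathbb E\langle\xi,f\rangle\le CN\sqrt d\sum_{j=1}^J\sqrt{2^{-j}H_{s_j}}\le CdN\log N,$$

by the Cauchy–Schwarz inequality and (12). $\square$

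### 2.8 Proof of Lemma 9

Run the learner of Section 2.4, with $\Phi=0$, on the first $s$ nodes, using the entries of $\widehat f_N$ as labels. Call the resulting rule $h_{N,s}$. The restriction of $\widehat f_N$ to any $s+2$ nodes lies in $\mathcal F_p$, so the minimizers make no training error. Apply (4) with $w\equiv1$ and this restriction as $g^*$, followed by the exchangeability argument of (5). This gives

$$\mathbb E\,d_N(\widehat f_N,h_{N,s})\le Ck/s+Cs/N.\tag{13}$$

For fixed $s$, the rule $h_{N,s}$ is one of at most $2^{s^2}$ rules determined by $X_1,\dots,X_s$ and the learner's random seed. This random finite set does not depend on $N$. So the laws of $h_{N,s}$ are tight in $L^1$, and the law of large numbers for U-statistics applies simultaneously to all members of the set.

Extract a subsequence along which $(h_{N,s})_{s\ge2}$ converges in law to some $(h_s)_{s\ge2}$. By (13), $\mathbb E\|h_s-h_t\|_1\le Ck(1/s+1/t)$. Hence there is a random rule $f_\infty$ with $\mathbb E\|h_s-f_\infty\|_1\le Ck/s$.

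Let $\psi$ be a bounded measurable function of $\ell$ features and a graph on them. Write $\psi_N(f)$ for its average over $\ell$-tuples of distinct nodes. For a rule $f$, write $\psi_\infty(f)$ for its expectation. These functionals are Lipschitz for $d_N$ and $\|\cdot\|_1$ respectively, uniformly in $N$. Moreover $\psi_N(h_{N,s})-\psi_\infty(h_{N,s})\to0$ in probability. Letting $N\to\infty$ and then $s\to\infty$ shows that $\psi_N(\widehat f_N)$ converges in law to $\psi_\infty(f_\infty)$, jointly for any finite set of functions $\psi$.

Take for $\psi$ the loss $w\,\mathbb I\{f\neq g^*\}$, and then, for each $\ell$, the indicator that the graph is not in $\mathcal F_p$. This shows that $f_\infty\in\mathcal C$ almost surely. Taking the indicators of disagreement with $f_1,\dots,f_l$ gives the stated convergence. $\square$

### 2.9 Proof of Theorem 1: Lower Bounds

We use two standard facts on the Kullback–Leibler divergence. Bernoulli laws with parameters in $[1/2-h,1/2+h]$, where $h\le1/4$, have divergence at most $16h^2$. Also, by the data processing inequality,

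$$Q(E)\ge1/2\quad\Longrightarrow\quad Q'(E)\ge\tfrac14e^{-2\,\mathrm{KL}(Q\|Q')}.\tag{14}$$

Fix a learner. Call a model *finite* if $\mu$ has finite support, and write $\mathcal G_P=\{g\in\mathcal G:\Lambda(g)=0\text{ under }P\}$. We say that $P'$ is a *$\lambda$-extension* of $P$ if $\mu'\ge(1-\lambda)\mu$ and $\eta'=\eta$ on $(\operatorname{supp}\mu)^2$.

**Lemma 10.** *Let $\mathcal P$ be a nonempty family of finite models with $\mathcal G_P\neq\emptyset$, and let $r_1,r_2,\dots$ be positive sequences. Suppose that for all $P\in\mathcal P$, $\lambda\in(0,1)$ and $j\ge1$, there are $n\ge j$ and a $\lambda$-extension $P'\in\mathcal P$ of $P$ with $\mathcal E_n(P')\ge r_j(n)$. Then there are a well-specified model $P$ and integers $n_j\ge j$ with $\mathcal E_{n_j}(P)\ge r_j(n_j)/2$ for all $j$. The model $P$ is noise-free if all members of $\mathcal P$ are.*

*Proof.* Start from any $P_0\in\mathcal P$ and $n_0=0$. Choose $P_j$ and $n_j$ successively, using $\lambda_j=2^{-j}/(2+\max_{i<j}n_i)$. The measures $\mu_j$ converge in total variation to some $\mu$. The maps $\eta_j$ define $\eta$ on the squares of their increasing supports, and we set $\eta=0$ elsewhere.

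A rule of $\mathcal G_{P_j}$ has excess risk at most $2\mu(\mathcal X\setminus\operatorname{supp}\mu_j)$, which tends to zero. So the limit model is well specified. Finally, $\mu^{\otimes(n_j+2)}\ge\frac12\mu_j^{\otimes(n_j+2)}$. This compares the laws of the training nodes and the test pair, and gives the inequality. $\square$

With $r_j=j\,r$, the lemma shows that the learner does not achieve the rate $r$.

We also use a partition property. If a class with a hub tree, or with a tree anchored at $x_0$, is split into finitely many parts, then one part has a tree of the same type. Indeed, the infinite branches whose finite prefixes are all realized in a given part form a closed set. These finitely many closed sets cover all branches, so one of them contains all branches through some vertex. Take the subtree below that vertex, and shorten its lists if necessary by fixing some labels.

**Case (a).** Choose $(u,v)$ on which two rules of $\mathcal G$ differ. Let $\mu$ be uniform on a two-point set containing $u$ and $v$. Set $\eta=1/2$, except that $\eta(u,v)$ is 0 or 1. With probability $2^{-n}$ the feature $u$ is absent, and the two models cannot be distinguished. For each $n$, one of them has $\mathcal E_n\ge2^{-n}/8$. One of them therefore does so infinitely often.

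**Littlestone trees.** Suppose the learner reads at most $B_n\ge1$ labels, possibly chosen adaptively. Let $\mathcal P$ consist of the finite models for which $\mathcal G_P$ has a Littlestone tree. It contains the finite models with $\eta\equiv1/2$.

The pairs along a branch are distinct. So for $P\in\mathcal P$, some vertex of a tree of $\mathcal G_P$ carries a pair $(u,v)\notin(\operatorname{supp}\mu)^2$. Take $\mu'=(1-\lambda)\mu+\lambda(\delta_u+\delta_v)/2$. Set $\eta'(u,v)=1/2\pm h$ with $h=1/(4\sqrt{B_n})$, and $\eta'=1/2$ on the other new pairs.

Both extensions belong to $\mathcal P$. By the chain rule, the divergence between the laws of the observations is at most 1. By (14), one extension has $\mathcal E_n\ge c\lambda^2/\sqrt{B_n}$. Lemma 10 then shows:

$$\text{no rate with }\ \liminf_n\sqrt{B_n}\,r(n)=0\ \text{ is achieved.}\tag{15}$$

Taking $B_n=n^2$ proves the lower bound common to (b), (c) and (d).

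**Anchored trees.** Let $\mathcal P$ consist of the finite noise-free models such that $\mu\{x_0\}>1/2$ and $\mathcal G_P$ has a tree anchored at $x_0$. It is nonempty by the partition property.

Given $P\in\mathcal P$, find a vertex $(x_0,y)$ of such a tree with $y\notin\operatorname{supp}\mu$. For large $n$, take $\mu'=(1-1/n)\mu+\delta_y/n$. By the partition property, either label of $(x_0,y)$ can be completed to a $\lambda$-extension in $\mathcal P$. The feature $y$ is absent from the sample with probability at least $1/4$. So one of the two extensions has $\mathcal E_n\ge1/(16n)$. Apply Lemma 10 with $r_j(n)=1/(16n)$.

**Hub trees.** Let $\mathcal P$ consist of the finite noise-free models for which $\mathcal G_P$ has a hub tree. It is again nonempty. Given a rate $r$ and $P,\lambda,j$, choose $n\ge j$ with $j\,r(n)\le\lambda^2/32$. Take a vertex $(x,y_1),\dots,(x,y_k)$ of a hub tree of $\mathcal G_P$ with $2^{n^2}e^{-k/8}\le1/2$, and put

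$$\mu'=(1-\lambda)\mu+\frac\lambda2\delta_x+\frac\lambda{2k}\sum_{i\le k}\delta_{y_i}.$$

By the partition property, each of the $2^k$ labellings of this list can be completed to an extension in $\mathcal P$. Choose one uniformly.

Given the features and its seed, the learner has at most $2^{n^2}$ possible outputs. By Hoeffding's inequality, with probability at least $1/2$ all of them err on at least $k/4$ pairs of the list. Each pair has mass at least $\lambda^2/(4k)$. Hence some extension has $\mathcal E_n\ge\lambda^2/32$, and Lemma 10 proves (e). $\square$

### 2.10 Proof of Theorem 2

For $K\ge3$, put $\ell_K=\lceil(\log K)^{1/(2\alpha)-1}\rceil+3$. By Erdős and Sachs (1963), there is a $K$-regular graph $H_K$ with girth at least $\ell_K$ and $N_K\le4K^{\ell_K}$ vertices. Thus $\log N_K\le C(\log K)^{1/(2\alpha)}$.

Let $H$ be the disjoint union of the $H_K$, let $\mathcal X$ be its vertex set, and let $\mathcal G$ be the set of indicators of matchings of $H$. This class is compact in the product topology. It shatters an infinite matching, but no two pairs with a common endpoint. So it is in case (d).

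A subgraph of $H_K$ with minimum degree $a\ge3$ has $K\ge a$. By the girth condition it has at least $(a-1)^{\ell_K/4}$ vertices. It follows that every subgraph of $H$ on at most $n$ vertices has a vertex of degree at most

$$a_n=\exp\big(C(\log n)^{2\alpha}\big).$$

Removing such vertices one at a time orients the subgraph with out-degrees at most $a_n$.

**Upper bound.** By Lemma 6 we may assume that $P$ is well specified. By compactness, some matching $M^*$ has $\Lambda(M^*)=0$.

Use a Poisson number of nodes with mean $n/2$. If that number exceeds $n$, which has probability at most $e^{-cn}$, output 0. The counts $n_u$ of the features are independent Poisson variables. Writing $\mu_u=\mu\{u\}$, we have

$$\mathbb E[1/n_u\mid n_u\ge1]\le2\,\mathbb E[1/(n_u+1)]\le4/(n\mu_u).\tag{16}$$

For an edge $uv$ of $H$ with both endpoints observed, let $T_{uv}$ be the sum of $2e_{ij}-1$ over the $n_un_v$ corresponding pairs, divided by $\sqrt{n_un_v}$. Predict 1 when

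$$T_{uv}\ge t_{uv}:=\big(2\log a_n+|\log(n_u/n_v)|\big)^{1/2}.$$

Predict 0 everywhere else. Given the features, $T_{uv}$ is sub-Gaussian with variance factor 1. Its mean is $w_{uv}\sqrt{n_un_v}$ if $uv\in M^*$, and $-w_{uv}\sqrt{n_un_v}$ otherwise.

For $uv\notin M^*$, the inequality $xe^{-x^2/2}\le1$ bounds $w_{uv}$ times the error probability by

$$\frac{e^{-t_{uv}^2/2}}{\sqrt{n_un_v}}=\frac1{a_n\max(n_u,n_v)}.$$

Condition on the set of observed features, which we may assume has at most $n$ elements, and orient its induced subgraph as above. By (16), an edge $u\to v$ contributes at most $C\mu_u/(na_n)$ to the expected excess risk. These edges contribute at most $C/n$ in total.

For $uv\in M^*$ with both endpoints observed, $w_{uv}$ times the error probability is at most

$$\frac{t_{uv}+1}{\sqrt{n_un_v}}\le C\sqrt{\log a_n}\,\Big(\frac1{n_u}+\frac1{n_v}\Big).$$

By (16), this contributes at most $C\sqrt{\log a_n}\,(\mu_u+\mu_v)/n$. The event that an endpoint is unobserved contributes at most

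$$2\mu_u\mu_v\big(e^{-n\mu_u/2}+e^{-n\mu_v/2}\big)\le C(\mu_u+\mu_v)/n.$$

Summing over the matching gives the rate $(\log n)^\alpha/n$.

**Lower bound.** Apply Lemma 10 to the family of all finite models with $\mathcal G_P\neq\emptyset$. Given $P$ and $\lambda$, take $n$ large and $K=\lfloor\exp(c(\log n)^{2\alpha})\rfloor$, with $c$ so small that $N=N_K\le\sqrt n$. Then $H_K$ is disjoint from the support of $\mu$.

Spread the new mass $\lambda$ uniformly over $H_K$, and put $h=N\sqrt{\log K}/(8\lambda n)\le1/4$. For a matching $M$ of $H_K$, set $\eta'=1/2+h$ on $M$, $\eta'=1/2-h$ on the other edges of $H_K$, and $\eta'=1/2$ on all other new pairs. This defines an extension in the family.

Draw $M$ with probability proportional to $(4K)^{-|M|}$. Each edge is present with probability at most $1/(4K)$. So a given edge $z$ has both endpoints unmatched with probability at least $1/2$.

For such an $M$, the divergence between the observations under $M\cup\{z\}$ and under $M$ is at most $16h^2n^2\lambda^2/N^2=(\log K)/4$. By (14), either the error probability at $z$ is at least $1/2$ under $M\cup\{z\}$, or it is at least $1/(4\sqrt K)$ under $M$. The prior weight of $M\cup\{z\}$ is that of $M$ divided by $4K$. The average error probability at $z$ is therefore at least $1/(16K)$.

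Summing over the $NK/2$ edges, some extension satisfies

$$\mathcal E_n\ge\frac{NK}2\cdot\frac1{16K}\cdot\frac{2h\lambda^2}{N^2}=\frac{\lambda\sqrt{\log K}}{128\,n}\ge c\lambda\frac{(\log n)^\alpha}n.$$

This holds for all large $n$, and Lemma 10 completes the proof. $\square$

## 3 Extensions to Incomplete Sampling Schemes

Papa et al. (2016) reduce the cost of learning by sampling pairs of nodes. We say that a learner has *budget* $B_n$ if it sees all the features but reads at most $B_n$ labels. The pairs may be chosen at random or adaptively. We assume $B_n\to\infty$ and $1\le B_n\le n^2$.

**Theorem 11.**

*(i) Let $\mathcal G$ be infinite and have no Littlestone tree. Some learner with budget $B_n$ has an exponentially decaying learning curve under every model if and only if $B_n/n\to\infty$.*

*(ii) If $\mathcal G$ has a Littlestone tree, no learner with budget $B_n$ achieves a rate with $\liminf_n\sqrt{B_n}\,r(n)=0$. The rate $B_n^{-1/2}$ is achievable in cases (b) and (c), and the rate $B_n^{-1/2}\log B_n$ is achievable in case (d).*

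In case (a), the optimal rate of the full graph therefore needs only slightly more than a linear number of labels. In cases (b) and (c), the rate $1/n$ needs a constant fraction of all pairs.

*Proof.* The lower bound in (ii) is (15). For the upper bounds, apply Theorem 1 to the subgraph induced by $\lfloor\sqrt{B_n}\rfloor$ nodes.

For sufficiency in (i), take $D=\min(m,\lfloor B_n/n\rfloor)$ in Section 2.1. In case (a) the learner reads only the labels of two test sets, and there are at most $mD\le B_n$ of these.

For necessity, we build distinct pairs $z_1,z_2,\dots$ and labels $y_1,y_2,\dots$ inductively. Suppose infinitely many rules of $\mathcal G$ give the labels $y_1,\dots,y_{i-1}$ to $z_1,\dots,z_{i-1}$. Choose $z_i$ on which these rules are not all equal, and choose $y_i$ so that infinitely many of them remain.

Let $\mu$ give positive mass to every endpoint, and put $h_i=1/(4i)$. Under the model $P_0$, set $\eta(z_i)=1/2+(2y_i-1)h_i$ for all $i$, and $\eta=1/2$ elsewhere. The model $P_i$ keeps the first $i-1$ biases, reverses the $i$-th, and removes the later ones. All these models are well specified.

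Suppose the learning curve tends to zero under $P_i$. Then, for large $n$, the learner predicts $1-y_i$ at $z_i$ with $P_i$-probability at least $1/2$. The divergence between the observations under $P_i$ and under $P_0$ is at most $16h_i^2B_n=B_n/i^2$. By (14), there is $c_i>0$ such that

$$\mathcal E_n(P_0)\ge c_i\,e^{-2B_n/i^2}\qquad\text{for all large }n.$$

This holds for every $i$. If $B_n/n$ is bounded along a subsequence, then $\mathcal E_n(P_0)$ cannot decay exponentially. $\square$
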